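\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Tab}{\mathcal{T}}

\title{Expert with Peers: Minimax Regret for\\ Hierarchical Online Preference Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mobility platform has few interactions in which to learn what a new traveler prefers, but it has usually met other travelers from the same population. The Expert with Clustering (EWC) algorithm of Zhou et al.\ compresses $N'$ such offline users into $K$ centroids. On $N$ new users with $T$ rounds each, its regret is $O(N\sqrt{T\log K}+Nh)$, where $h\le T$ is the average number of rounds in which a user's preference differs from that of the nearest centroid. The second term is in general linear in $T$. We introduce Expert with Peers (EWP), whose expected regret for $d$-dimensional linear decision boundaries is
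\[
O\Big(N\sqrt{T\log K}+N\min\Big\{h,\ \sqrt{dh\log(eT/h)}+\frac{dT}{N'}\Big\}\Big).
\]
The bound holds for every unknown population, every context sequence fixed in advance, and arbitrary user choices. It needs no Lipschitz, margin or moment condition. For $d\ge3$ and $2\le K\le 2^{\min\{d,T\}}$ we prove a lower bound that matches it in all six parameters, up to a universal constant. In particular, about $\sqrt{dT}$ offline users are necessary and sufficient for regret $O(N\sqrt{dT})$, which is the best worst-case rate even when the population and all contexts are known. The guarantee is statistical: EWP does not run in polynomial time.
\end{abstract}

\section{Introduction}
A system that recommends eco-friendly routes must find out quickly how each driver trades travel time against emissions. Earlier drivers should help with this. Zhou, Cho, Rahimi Ardabili, Tabkhi and Wu \cite{ewc} proposed to cluster the preference parameters of earlier users and to run Hedge over the centroids. Their main theorem bounds the regret of this algorithm, EWC, by $2N\sqrt{T\log K}$ plus a clustering term of order $NT$.

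The clustering term is difficult to remove. Linear decision boundaries cannot be learned online from scratch, because the contexts can carry out a binary search for the boundary \cite{littlestone}. A known population distribution would remove this obstacle, but an arbitrary distribution in $d$ dimensions cannot be estimated accurately from a few users. It is therefore unclear how much the offline users are worth.

In this paper we answer that question up to a constant factor. Our algorithm, Expert with Peers (EWP), does not estimate the population. It evaluates the offline users on the new user's contexts and places the new user at a random position among them. The preferences of this group form a binary table of low complexity. Since the rows are exchangeable, the new user pays only an average share of the cost of learning the table.

\subsection{Related Works}
\textbf{Experts with clustering.}
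The closest work is \cite{ewc}. Its extension to several options and non-compliant users \cite{nah} also has a regret bound of order $N\sqrt{T\log K}+NT$.

\noindent\textbf{Targets drawn from a prior.}
Haussler, Kearns and Schapire \cite{hks} showed that a known prior over a class of VC dimension $d$ allows $O(d\log T)$ expected mistakes on any fixed sequence with noiseless labels. Yang, Hanneke and Carbonell \cite{yhc} gave rates for estimating a smooth prior from earlier tasks. Here the prior is unknown and unrestricted, and the labels are arbitrary.

\noindent\textbf{Information about the contexts.}
Binary search can also be prevented by assuming i.i.d.\ contexts (see \cite{ws}), or by showing the learner a random fraction $p$ of the sequence in advance. For the latter model Livni and Singla \cite{ls} obtained the rate $\Theta(\min\{T,\sqrt{dT}+d/p\})$. Our learner has a sample of users and knows nothing about future contexts. We borrow two devices from \cite{ls}: one-inclusion completions, and Prod \cite{cms} run on the increments of a chain. Online chaining goes back to \cite{cl99}, and product priors on consecutive levels appear in \cite{ab}.

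\noindent\textbf{Tables, queries and guessed feedback.}
Online prediction of binary tables was studied in \cite{grs}. Counting low-rank sign tables by Warren's theorem is due to \cite{afr}, and was applied to collaborative prediction in \cite{saj}. Our query probability is a rescaling of the one that Castro, Hellstr\"om and van Erven \cite{chv} use with a perfect expert; we pair it with an update that tolerates imperfect experts. Experts that simulate a learner on guessed feedback come from \cite{bps}.

\subsection{Contributions}
\begin{enumerate}
\item We prove a regret bound for EWP that is never larger than that of EWC and that reduces the term linear in $T$ to $NdT/N'$ (Theorem~\ref{thm:main}). The main new step is Lemma~\ref{lem:peer}, which turns offline users into an online approximation of a new user.
\item We prove a matching lower bound (Theorem~\ref{thm:lower}). It holds even for algorithms that share information among the online users.
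\item We determine how many offline users are as good, in the worst case, as knowing the population (Corollary~\ref{cor:compare}).
\end{enumerate}

\section{Problem Formulation}
We use the two-option problem of \cite{ewc}, with the options labeled $0$ and $1$. A known measurable predictor $\hat y(\theta,x)\in\{0,1\}$ gives the option favored by parameter $\theta$ in context $x$. The parameters $\theta'_1,\dots,\theta'_{N'}$ of the offline users and $\theta_1,\dots,\theta_N$ of the online users are i.i.d.\ from an unknown distribution $P$. The planner knows the $N'\ge1$ offline parameters. It also has $K\ge2$ centroids $c_1,\dots,c_K$, which may be any function of them. The contexts $x_{i,t}$ are fixed before the parameters are drawn. They are otherwise arbitrary and may depend on $P$.

In each round $t\le T$, for each user $i\le N$ in turn, the planner sees $x_{i,t}$, recommends option $1$ with some probability $p_{i,t}$, and sees the choice $y_{i,t}\in\{0,1\}$. The choices are arbitrary and may depend on the parameters and the recommendations. The regret of \cite{ewc} is
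\[
R=\sum_{i=1}^N R_i,\qquad
R_i=\sum_{t=1}^T\big(|p_{i,t}-y_{i,t}|-|\hat y(\theta_i,x_{i,t})-y_{i,t}|\big).
\]
We measure the quality of the centroids by
\[
h_i=\min_{k\le K}\sum_{t=1}^T|\hat y(c_k,x_{i,t})-\hat y(\theta_i,x_{i,t})|,
\qquad h=\frac1N\sum_{i=1}^N\E h_i .
\]
Logarithms are natural, and $C,c>0$ denote universal constants. The function $h\log(eT/h)$, taken to be $0$ at $h=0$, is increasing on $[0,T]$.

Let $\Tab_{n,m}$ be the set of all $n\times m$ tables $(\hat y(\vartheta_a,x_b))_{a\le n,\,b\le m}$, as the parameters $\vartheta_a$ and contexts $x_b$ vary. We say that $\hat y$ has \emph{table dimension at most $v$}, for an integer $v\ge1$, if each $\Tab_{n,m}$ has VC dimension at most $v(n+m)$ as a class of functions on its $nm$ cells.

The \emph{linear predictor} $\hat y(\theta,x)=\one\{\langle\theta,x\rangle>0\}$ on $\R^d$ has table dimension at most $9d$. Indeed, $S\ge k$ real polynomials of degree at most $D$ in $k$ variables have at most $(8eDS/k)^k$ sign patterns \cite{warren,gj}. The cells are signs of quadratics in $k=d(n+m)$ variables. If $S\ge k$ cells are shattered, then $2^{S/k}\le16eS/k$, so $S<9k$. The route predictor $\one\{o(\tau-se-b)>0\}$ of \cite{ewc} is linear with $d=3$, $\theta=(o,-os,-ob)$ and $x=(\tau,e,1)$.

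\section{Expert with Peers (EWP)}
\subsection{General Framework}
EWP treats the online users separately, so we fix user $i$ and write $x_t,y_t,p_t$. A \emph{strategy} $a$ outputs a bit $a_t$ computed from the offline parameters and $x_1,\dots,x_t$. It never reads the choices. Each centroid is a strategy. Section~\ref{sec:peer} defines a distribution $Q_\eta$ over further strategies for each $\eta\in(0,1/2]$.

Let $J\ge0$ be the least integer with $2^{-J-1}\le\sqrt{\log(2K)/T}$, and put $\eta_\ell=2^{\ell-J-1}$. Thus $\eta_J=1/2$ and $\eta_{J+1}=1$. For $0\le\ell\le J$ let
\[
\mu_\ell=\tfrac12\,\mathrm{Unif}\{c_1,\dots,c_K\}+\tfrac12\,Q_{\eta_\ell},
\]
and let $\mu_{-1}$ be the point mass at the strategy that always outputs $0$. In Algorithm~\ref{alg:main}, level $\ell$ learns a correction to level $\ell-1$. The sum of the corrections is then combined with the forecast of EWC. The algorithm uses $T$ and $v$, but not $h$.

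\begin{algorithm}[ht]
\caption{Expert with Peers, for one online user}\label{alg:main}
\begin{algorithmic}
\STATE Initialize $w_\ell\leftarrow\mu_\ell\otimes\mu_{\ell-1}$ for $\ell=0,\dots,J$
\FOR{$t=1,\dots,T$}
\STATE Observe $x_t$ and set $z_{\ell,t}\leftarrow\E_{(a,a')\sim w_\ell}[a_t-a'_t]$ for each $\ell$
\STATE $q_t\leftarrow$ the point of $[0,1]$ nearest to $\sum_\ell z_{\ell,t}$
\STATE $q'_t\leftarrow$ the Hedge average of the $K$ centroid predictions
\STATE Recommend with probability $p_t\leftarrow$ the Hedge average of $q_t$ and $q'_t$
\STATE Observe $y_t$, update both copies of Hedge, and set $g_t\leftarrow\operatorname{sign}(q_t-y_t)\in\{-1,0,1\}$
\STATE Reweight each $w_\ell$ by $1-\eta_\ell g_t(a_t-a'_t)$ and normalize
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Tables as Experts}
Fix $\eta\in(0,1/2]$ and set
\[
\lambda(\eta)=1+\log\max\{1,\eta^2T/v\},\qquad
r=\min\big\{\lceil\eta^2T/\lambda(\eta)\rceil,\ \lceil N'/2\rceil\big\}.
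\]
The offline users $\theta'_1,\dots,\theta'_r$ are the \emph{anchors}. The list of $r$ \emph{peers} consists of $\theta'_{r+1},\dots,\theta'_{2r-1}$, with the online user inserted at a position $j_0\in\{1,\dots,r\}$.

We use the one-inclusion theorem \cite{hlw}. For a class of binary functions of VC dimension at most $D$ on a finite set, there are rules that predict the value at each point from the values at all other points, and that err at no more than $D$ points of any function in the class. Take such rules for $\Tab_{r+1,r+1}$. They give a \emph{completion rule} $\varphi$ for a table whose corner $(r+1,r+1)$ is hidden. For each cell $(a,b)$, exchange rows $a$ and $r+1$, exchange columns $b$ and $r+1$, and apply the rule for cell $(a,b)$. Then $\varphi$ is the majority of these $(r+1)^2$ votes, with ties resolved to $1$.

Each table $U\in\Omega:=\Tab_{2r,r}$ is an expert. It represents a guess of the preferences of the anchors (first $r$ rows) and the peers (last $r$ rows) on $r$ unspecified contexts. To obtain its advice at \emph{step} $(t,j)$, keep its anchor rows and its row for peer $j$. Append the column of the anchors' true values $\hat y(\theta'_a,x_t)$, leave the corner hidden, and apply $\varphi$. The \emph{correct bit} at this step is the value of $\hat y(\cdot,x_t)$ for peer $j$.

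\subsection{Learning among Peers}\label{sec:peer}
Algorithm~\ref{alg:peer} runs a weighted majority vote over $\Omega$ and occasionally queries the correct bit. For the online user this bit is unavailable, so the algorithm guesses it. Its seed consists of $j_0$ and numbers $\xi_{t,j},\zeta_t\in[0,1]$. We identify a seed with the strategy it defines. Under $Q_\eta$, all components of the seed are independent and uniform.

\begin{algorithm}[ht]
\caption{Peer strategy with rate $\eta$ and seed $(j_0,\xi,\zeta)$}\label{alg:peer}
\begin{algorithmic}
\STATE Give weight $1$ to each expert in $\Omega$
\FOR{$t=1,\dots,T$ and, within each $t$, $j=1,\dots,r$}
\STATE $\rho\leftarrow$ the weighted fraction of experts advising $1$ at step $(t,j)$; \ $\omega\leftarrow\min\{\rho,1-\rho\}$
\STATE The vote is $\one\{\rho\ge1/2\}$; if $j=j_0$, output it as $a_t$
\IF{$\omega>0$ and $\xi_{t,j}\le\eta^2/\log(1/\omega)$}
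\STATE Query: the answer is the correct bit if $j\ne j_0$, and the guess $\one\{\zeta_t\le\rho\}$ if $j=j_0$
\STATE Multiply by $\omega$ the weight of each expert whose advice differs from the answer
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Note that $\eta^2/\log(1/\omega)<1$ and that all weights stay positive. For the analysis, the \emph{informed run} is the same procedure with every query answered by the correct bit.

\section{Regret analysis}
\subsection{Regret Bound of EWP}
We first recall three standard facts. Hedge with $n$ experts, losses in $[0,1]$ and rate $\sqrt{8\log(n)/T}$ has regret at most $\sqrt{T\log(n)/2}$ \cite[Theorem~2.2]{plg}. Both copies in Algorithm~\ref{alg:main} use this rate and the loss $|p-y|$, which is affine in $p\in[0,1]$. Sauer's lemma says that a class of VC dimension at most $D$ on $n\ge D$ points has at most $(en/D)^D$ members.

The third fact is the Prod bound \cite{cms}. Let $\eta\le1/2$, let the losses $l_t$ take values in $[-1,1]$, and let $w^{t+1}\propto(1-\eta l_t)w^t$. Then for every distribution $\nu$,
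\begin{equation}\label{eq:prod}
\sum_t\E_{w^t}l_t\le\E_\nu\sum_t\big(l_t+\eta l_t^2\big)+\KL(\nu\|w^1)/\eta .
\end{equation}
To see this for a general prior, consider $\log\E_{w^1}\prod_t(1-\eta l_t)=\sum_t\log(1-\eta\E_{w^t}l_t)$. It is at most $-\eta\sum_t\E_{w^t}l_t$. By Jensen's inequality it is at least $\E_\nu\sum_t\log(1-\eta l_t)-\KL(\nu\|w^1)$, and $\log(1-x)\ge-x-x^2$ for $x\le1/2$.

\begin{theorem}[Regret Bound of EWP]\label{thm:main}
For every $P$, all centroids and contexts, and arbitrary choices, EWP satisfies the following.
\begin{enumerate}
\item[(a)] For every predictor, and any value of $v$ given to the algorithm, surely $R\le N\sqrt{2T\log K}+\sum_ih_i$.
\item[(b)] If the predictor has table dimension at most $v$, then
\[
\E R\le CN\Big[\sqrt{T\log K}+\min\Big\{h,\ \sqrt{vh\log(eT/h)}+\frac{vT}{N'}\Big\}\Big].
\]
\end{enumerate}
\end{theorem}

The proof uses three lemmas. They show that some table gives good advice, that the informed run competes with it, and that the online user's answers can be guessed at small cost. Let $L^*$ be the least number of errors of an expert in $\Omega$ over all $rT$ steps.

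\begin{lemma}[A Good Table]\label{lem:table}
$\E L^*\le4vT$ and $\log|\Omega|\le6vr\lambda(\eta)$.
\end{lemma}
\begin{proof}
Consider a random member of $\Tab_{r+1,r+1}$ whose law is invariant under permutations of rows and of columns. The one-inclusion rules err on at most $2v(r+1)$ of its cells. By invariance, the expected fraction of wrong votes in $\varphi$ is at most $2v/(r+1)$. By Markov's inequality, $\varphi$ errs with probability at most $4v/(r+1)$.

Draw $\tau_1,\dots,\tau_{r+1}$ independently and uniformly from $\{1,\dots,T\}$. Let $U\in\Omega$ be the true table of the anchors and peers on $x_{\tau_1},\dots,x_{\tau_r}$. For each $j$, the table of the anchors and peer $j$ on $x_{\tau_1},\dots,x_{\tau_{r+1}}$ has the invariance above. Its corner is the correct bit at step $(\tau_{r+1},j)$, and its completion by $\varphi$ is the advice of $U$ at that step. Hence $U$ makes at most $rT\cdot4v/(r+1)\le4vT$ errors in expectation.

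The class $\Omega$ has VC dimension at most $3vr$ on $2r^2$ cells. If $2r\le3v$, then $\log|\Omega|\le2r^2\le3vr$. Otherwise Sauer's lemma gives $\log|\Omega|\le3vr\log(er/v)$. Since $r/v\le2\max\{1,\eta^2T/v\}$, we have $\log(er/v)\le2\lambda(\eta)$.
\end{proof}

In the informed run, let $M$ be the number of steps with a wrong vote. The \emph{cost} of a query is $\log(1/\rho^*)$, where $\rho^*\in\{\omega,1-\omega\}$ is the weighted fraction of experts advising the correct bit. Let $S$ be the total cost.

\begin{lemma}[The Informed Run]\label{lem:run}
For fixed anchors and peers, both $\E_\xi S$ and $\eta^2\E_\xi M$ are at most $3\log|\Omega|+4\eta^2L^*$.
\end{lemma}
\begin{proof}
A query multiplies the total weight by $\rho^*+(1-\rho^*)\omega$. We claim that this factor is at most $(\rho^*)^{1/3}$. If $\rho^*=\omega$, the claim reads $\omega^2(2-\omega)^3\le1$, and the left side increases to $27/32$ on $(0,1/2]$. If $\rho^*=1-\omega$, the factor is $1-\omega+\omega^2\le1-\omega/2$, and $(1-\omega/2)^3\le1-\omega$ for $\omega\le1/2$. So the final total weight is at most $|\Omega|e^{-S/3}$.

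Fix an expert with $L^*$ errors; its advice does not depend on $\xi$. At each of its errors with $\omega>0$, its log-weight falls by $\log(1/\omega)$ with conditional probability $\eta^2/\log(1/\omega)$. It does not fall at other steps. Its final log-weight thus has mean at least $-\eta^2L^*$, and so
\[
\E_\xi S\le3\log|\Omega|+3\eta^2L^*.
\]

At a wrong vote with $\omega>0$ we have $\rho^*=\omega$, so the conditional expected cost of the step is exactly $\eta^2$. At a wrong vote with $\omega=0$ every expert errs, which happens at most $L^*$ times. Hence $\eta^2\E_\xi M\le\E_\xi S+\eta^2L^*$.
\end{proof}

Write $f_t=\hat y(\theta_i,x_t)$. For a distribution $\nu$ over strategies, put $\mathrm{err}(\nu)=\E_{a\sim\nu}\sum_t|a_t-f_t|$.

\begin{lemma}[Sharing the Cost among Peers]\label{lem:peer}
For each $\eta\in(0,1/2]$ there is a distribution $\nu_\eta$ over seeds, depending on the offline parameters, $\theta_i$ and the contexts, such that
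\[
Z_i(\eta):=\frac{\KL(\nu_\eta\|Q_\eta)}{\eta}+\eta\,\mathrm{err}(\nu_\eta)
\quad\text{satisfies}\quad
\E Z_i(\eta)\le68\Big(\frac{v\lambda(\eta)}{\eta}+\frac{\eta vT}{N'}\Big).
\]
\end{lemma}
\begin{proof}
Let $S_j$ and $M_j$ be the parts of $S$ and $M$ that come from peer $j$. Fix all parameters and draw $(j_0,\xi)$ as under $Q_\eta$. This determines the informed run. Let $A$ be the set of $\zeta$ for which $\one\{\zeta_t\le\rho\}=f_t$ at every query $(t,j_0)$ of that run. It is a product of intervals with volume $e^{-S_{j_0}}>0$. Define $\nu_\eta$ by drawing $\zeta$ uniformly from $A$.

The density of $\nu_\eta$ with respect to $Q_\eta$ is $e^{S_{j_0}}\one\{\zeta\in A\}$. For $\zeta\in A$, induction over the steps shows that Algorithm~\ref{alg:peer} coincides with the informed run. Therefore
\[
\KL(\nu_\eta\|Q_\eta)=\E_{j_0,\xi}S_{j_0},\qquad \mathrm{err}(\nu_\eta)=\E_{j_0,\xi}M_{j_0}.
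\]

Now average over the parameters. Given any value of $j_0$, the ordered list of anchors and peers has law $P^{2r}$. Thus $j_0$ is independent of this list and of $\xi$, and these two determine the informed run. It follows that $\E S_{j_0}=\E S/r$ and $\E M_{j_0}=\E M/r$. By Lemmas~\ref{lem:table} and~\ref{lem:run},
\[
\eta\,\E Z_i(\eta)=\frac{\E S+\eta^2\E M}{r}\le2\Big(18v\lambda(\eta)+\frac{16\eta^2vT}{r}\Big).
\]
It remains to use $1/r\le\lambda(\eta)/(\eta^2T)+2/N'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The loss of the nearest centroid exceeds that of $\theta_i$ by at most $h_i$. The two copies of Hedge add at most $\sqrt{T\log(K)/2}+\sqrt{T\log(2)/2}\le\sqrt{2T\log K}$. This proves (a).

For (b) we first show that, for all choices and every $s\in\{0,\dots,J+1\}$,
\begin{equation}\label{eq:chain}
R_i\le8\sqrt{T\log(2K)}+\eta_sh_i+3\sum_{\ell=s}^JZ_i(\eta_\ell).
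\end{equation}
If $J=0$, then $R_i\le T\le2\sqrt{T\log(2K)}$. So let $J\ge1$. Then $\frac12\sqrt{\log(2K)/T}<\eta_0\le\sqrt{\log(2K)/T}$.

If $\sum_\ell z_{\ell,t}>1$, then $q_t=1$ and $g_t\ge0$. If the sum is negative, then $q_t=0$ and $g_t\le0$. Together with convexity, this gives
\[
|q_t-y_t|-|f_t-y_t|\le g_t(q_t-f_t)\le g_t\Big(\sum_\ell z_{\ell,t}-f_t\Big).
\]
Let $\nu^{(-1)}=\mu_{-1}$. Let $\nu^{(\ell)}$ be the point mass at a nearest centroid for $0\le\ell<s$, and $\nu_{\eta_\ell}$ for $s\le\ell\le J$. Put
\[
D_\ell=\KL(\nu^{(\ell)}\|\mu_\ell),\qquad
V_\ell=\E_{(a,a')\sim\nu^{(\ell)}\otimes\nu^{(\ell-1)}}\sum_t(a_t-a'_t)^2 .
\]
Apply \eqref{eq:prod} at level $\ell$ with losses $g_t(a_t-a'_t)$ and comparator $\nu^{(\ell)}\otimes\nu^{(\ell-1)}$. When we sum over $\ell$, the comparator losses telescope to $\E_{\nu^{(J)}}\sum_tg_ta_t$. Thus
\[
\sum_t\big(|q_t-y_t|-|f_t-y_t|\big)\le\mathrm{err}(\nu^{(J)})+\sum_{\ell=0}^J\Big(\frac{D_\ell+D_{\ell-1}}{\eta_\ell}+\eta_\ell V_\ell\Big).
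\]

We have $D_{-1}=0$, $D_\ell\le\log(2K)$ for $\ell<s$, and $D_\ell\le\log2+\KL(\nu_{\eta_\ell}\|Q_{\eta_\ell})$ for $\ell\ge s$. Each $D_\ell$ has total coefficient at most $3/(2\eta_\ell)$. The divergences therefore contribute at most
\[
\frac{3\log(2K)}{\eta_0}+\frac32\sum_{\ell=s}^J\frac{\KL(\nu_{\eta_\ell}\|Q_{\eta_\ell})}{\eta_\ell}.
\]
Next, $V_0\le T$, $V_\ell=0$ for $0<\ell<s$, and $V_\ell\le\mathrm{err}(\nu^{(\ell)})+\mathrm{err}(\nu^{(\ell-1)})$ for $\ell\ge1$. Since $\eta_{J+1}=1$, the remaining terms contribute at most
\[
\eta_0T+\eta_sh_i+3\sum_{\ell=s}^J\eta_\ell\,\mathrm{err}(\nu_{\eta_\ell}).
\]
Finally, $3\log(2K)/\eta_0+\eta_0T\le7\sqrt{T\log(2K)}$, and passing from $q_t$ to $p_t$ costs at most $\sqrt{T\log(2)/2}$. This proves \eqref{eq:chain}.

Average \eqref{eq:chain} over $i$ and take expectations. The choice $s=J+1$ gives the bound with $h$, which also settles the case $h=0$. For $h>0$ put $u=\sqrt{v\log(eT/h)/h}$, so that $uh=\sqrt{vh\log(eT/h)}$. If $u>1/2$, then $h\le2uh$ and we are done. Otherwise let $s\le J$ be the least level with $\eta_s\ge u$. Then $\eta_sh\le2uh+\eta_0T$. For $x\ge1$ we have $\lambda(xu)\le\lambda(u)+2\log x\le3\sqrt x\,\lambda(u)$. Since $\eta_{s+n}\ge2^nu$,
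\[
\sum_{\ell=s}^J\frac{v\lambda(\eta_\ell)}{\eta_\ell}\le\frac{3v\lambda(u)}{u}\sum_{n\ge0}2^{-n/2}\le\frac{11v\lambda(u)}u\le22uh .
\]
The last step uses $\lambda(u)=\log(eT/h)+\log\log(eT/h)\le2\log(eT/h)$. As $\sum_{\ell\le J}\eta_\ell\le1$, Lemma~\ref{lem:peer} gives $\sum_{\ell=s}^J\E Z_i(\eta_\ell)\le68(22uh+vT/N')$. This proves (b).
\end{proof}

For a Gaussian mixture, the corollary in \cite{ewc} has a term equal to $NT$ times an average centroid loss. With enough offline users, EWP pays roughly the square root of the per-user term.

\begin{corollary}[Gaussian Mixtures]
Take the linear predictor, nonzero contexts, and $P=\sum_k\pi_k\mathcal N(c_k,\Sigma_k)$ with $\Sigma_k$ positive definite. With $\Phi$ the standard normal distribution function, let
\[
\gamma=\frac1{NT}\sum_{i,t,k}\pi_k\,\Phi\Big(-|\langle c_k,x_{i,t}\rangle|\big/\sqrt{x_{i,t}^\top\Sigma_kx_{i,t}}\Big).
\]
Then $\E R\le CN\big[\sqrt{T\log K}+\sqrt{dT\gamma\log(e/\gamma)}+dT/N'\big]$.
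\end{corollary}
\begin{proof}
Each value of $\Phi$ is the probability that a user from component $k$ disagrees with $c_k$ at $x_{i,t}$. Hence $h\le\gamma T$. Apply Theorem~\ref{thm:main} with $v=9d$.
\end{proof}

\begin{corollary}[High Probability]
Let $\delta\in(0,1)$ and $G=\lceil\log_2(\log_2(2T)/\delta)\rceil\le N'$. Form $G$ disjoint groups of $\lfloor N'/G\rfloor$ offline users. Replace $Q_\eta$ by the average of the $G$ distributions built from these groups, and replace $\log(2K)$ by $\log(2KG)$ in the definition of $J$. Let $\bar h$ be the conditional mean of $N^{-1}\sum_ih_i$ given the offline parameters. If the table dimension is at most $v$, then with probability at least $1-2\delta$,
\[
R\le CN\Big[\sqrt{T\log(KG)}+\min\Big\{\bar h,\ \sqrt{v\bar h\log(eT/\bar h)}+\frac{vTG}{N'}\Big\}\Big]+T\log\frac1\delta .
\]
\end{corollary}
\begin{proof}
Inequality \eqref{eq:chain} now holds with $\log(2KG)$, and each level may use the $Z_i(\eta_\ell)$ of any group. Call a group good for level $\ell$ if the conditional mean of $N^{-1}\sum_iZ_i(\eta_\ell)$ given that group is at most twice the bound of Lemma~\ref{lem:peer}, with $\lfloor N'/G\rfloor$ in place of $N'$. For each level, the groups are good independently, each with probability at least $1/2$. There are $J+1\le\log_2(2T)$ levels, so with probability at least $1-\delta$ every level has a good group.

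Condition on such offline parameters, use good groups, and choose $s$ from $\bar h$ as above. Let $X_i$ be the minimum of $T$ and the right side of \eqref{eq:chain}. Conditionally, the $X_i$ are independent and $\E e^{X_i/T}\le\exp((e-1)\E X_i/T)$. Hence $R\le\sum_iX_i\le(e-1)\sum_i\E X_i+T\log(1/\delta)$ with probability at least $1-\delta$. The sum of the means is bounded as in Theorem~\ref{thm:main}.
\end{proof}

\subsection{Lower Bound}
\begin{theorem}[Optimality of EWP]\label{thm:lower}
Take the linear predictor with $d\ge3$. Let $N,N',T\ge1$, $2\le K\le2^{\min\{d,T\}}$ and $0\le H\le T$. For every algorithm there are a distribution $P$, centroids, contexts and random choices such that $h\le H$ and
\[
\E R\ge cN\Big[\sqrt{T\log K}+\min\Big\{H,\ \sqrt{dH\log(eT/H)}+\frac{dT}{N'}\Big\}\Big].
\]
\end{theorem}
\begin{proof}
It suffices to force regret per user of the order of each of
\[
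A_1=\sqrt{T\log K},\qquad A_2=\min\big\{H,\sqrt{dH\log(eT/H)}\big\},\qquad A_3=\min\{H,dT/N'\}.
\]
Rounds that a construction does not use have context $0$.

In the first two constructions the signs $\varepsilon_{i,t}=2y_{i,t}-1$ are independent and uniform, and $\theta_i$ is a fixed function of user $i$'s signs. We let $P$ be its law. Equivalently, $\theta_i$ is drawn from $P$ and the choices are drawn from their conditional law. Every algorithm then has expected loss $1/2$ per round, so
\[
\E R_i=\E\sum_t\varepsilon_{i,t}\,\hat y(\theta_i,x_{i,t}).
\]
We use that a sum $W$ of $n$ uniform signs satisfies $\E\max\{W,0\}=\frac12\E|W|\ge\sqrt{n/8}$ \cite{szarek}.

\emph{1) Finding the cluster.} Let $k=\lfloor\log_2K\rfloor$, and let the centroids include all points of $\{0,1\}^k\times\{0\}^{d-k}$. Present each of the first $k$ unit vectors $\lfloor T/k\rfloor$ times. Set coordinate $j\le k$ of $\theta_i$ to $1$ if the signs at the $j$th unit vector have a positive sum, and set all other coordinates to $0$. Then $h=0$ and $\E R_i\ge\sqrt{kT}/4\ge cA_1$.

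This also covers the cases in which $A_2$ or $A_3$ is bounded by a constant, so assume $H\ge1$ and $T\ge2$. From now on all centroids are $0$, and they always predict $0$. Split the coordinates into $b=\lfloor d/3\rfloor\ge d/5$ blocks of three, leaving any others zero. Within a block, encode a \emph{point} $u$ as the parameter $(1,u,u^2)$ and an \emph{interval} $(\alpha,\beta)$ as the context $(-\alpha\beta,\alpha+\beta,-1)$. Their inner product $(u-\alpha)(\beta-u)$ is positive exactly when $u\in(\alpha,\beta)$.

\emph{2) Variation within a cluster.} Put
\[
H'=\min\{H,T/2\},\quad b'=\min\{b,\lfloor H'\rfloor\},\quad n=\lfloor H'/b'\rfloor,\quad m=\lfloor T/H'\rfloor\ge2,
\]
and $k=\min\{n,\lfloor\log_2m\rfloor\}$. For each $j\le b'$ and $g\le m$, present $n$ times the context that has the interval $(g-\frac12,g+\frac12)$ in block $j$ and is zero elsewhere. This takes $b'nm\le T$ rounds. Among the $n$ signs of each such context, fix $k$ disjoint batches of size $\lfloor n/k\rfloor$. Call $(j,g)$ successful if all $k$ batch sums are nonnegative. Block $j$ of $\theta_i$ encodes the least successful $g$, and is zero if there is none. The blocks after $b'$ are zero. Then $h\le b'n\le H$.

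A success has probability at least $2^{-k}\ge1/m$, so each of the $b'$ blocks has one with probability at least $1-1/e$. Given that $g$ is the least success, its $n$ signs have expected sum at least $k\sqrt{\lfloor n/k\rfloor/8}\ge\sqrt{nk}/4$. Hence $\E R_i\ge b'\sqrt{nk}/7$.

Note that $b'n\ge H'/2\ge H/4$. If $k=n$, then $\E R_i\ge H/28$. If $k<n$, then $n\ge2$, which forces $b'=b$. In that case $T/H\le2m\le2^{k+2}$ also gives $\log(eT/H)\le4k$, so $\E R_i\ge c\sqrt{dH\log(eT/H)}$. Either way $\E R_i\ge cA_2$.

\emph{3) Types missing from the offline data.} Now put $m=\lceil2N'/b\rceil$ and $n=\lfloor\min\{T/m,H\}\rfloor$. We have $\min\{T/m,H\}\ge A_3/20$. If $n=0$, then $A_3<20$ and the first construction suffices. Otherwise $n\ge A_3/40$.

For each of the $bm\ge2N'$ \emph{types} $(j,g)$, with $j\le b$ and $g\le m$, draw independent fair bits $B^{jg}_1,\dots,B^{jg}_{Nn}$. The parameter of this type has the point
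\[
u_{jg}=g+\sum_{l=1}^{Nn}B^{jg}_l2^{-l}+2^{-Nn-1}\in(g,g+1)
\]
in block $j$ and is zero elsewhere. Let $P$ be uniform over the types, and let $y_{i,t}=\hat y(\theta_i,x_{i,t})$.

Phase $g$ consists of rounds $(g-1)n+1,\dots,gn$. Number its $Nn$ interactions in the order in which they occur. In interaction $l$, each block $j$ of the context encodes the interval
\[
\Big(g+\sum_{l'<l}B^{jg}_{l'}2^{-l'}+2^{-l},\ \ g+1\Big).
\]
In this interaction a user of type $(j,g)$ chooses $B^{jg}_l$, and a user of type $(j,g')$ with $g'\ne g$ chooses $0$. Thus $h\le n\le H$.

Condition on the types of all users, and suppose that user $i$ has a type $(j,g)$ that no offline user has. This happens with probability at least $1/2$. Suppose that user $i$ is served in interaction $l$ of phase $g$. Everything the algorithm has seen, including the current context and the choices of other users, is determined by the bits of other types and by $B^{jg}_1,\dots,B^{jg}_{l-1}$. So its expected loss is $1/2$. The oracle has loss $0$ in all rounds, and hence $\E R\ge Nn/4\ge cNA_3$. Some value of the bits attains this average, and it fixes $P$ and the contexts.
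\end{proof}

\subsection{Comparison}
The theorem of \cite{ewc} assumes that $\sum_t|\hat y(\theta,x_{i,t})-\hat y(\theta',x_{i,t})|^2\le TL\|\theta-\theta'\|^2$. It obtains $R\le2N\sqrt{T\log K}+TL\mathcal L$, where $\mathcal L=\sum_i\|c_{k^*(i)}-\theta_i\|^2$ and $k^*(i)$ is the best expert for user $i$, and then applies a deviation bound to $\mathcal L$. A binary predictor that satisfies this assumption on all of $\R^d$ is locally constant in $\theta$, and hence constant. This is why our results are stated in terms of $h$.

\begin{corollary}[Advantage of EWP]\label{cor:compare}
1) Whenever the Lipschitz assumption holds between users and centroids, EWP satisfies $R\le N\sqrt{2T\log K}+TL\mathcal L$.
2) For the linear predictor with $d\ge3$, the minimax expected regret over all populations, contexts and choices is
\[
\Theta\Big(N\min\Big\{T,\ \sqrt{dT}+\frac{dT}{N'}\Big\}\Big).
\]
\end{corollary}
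\begin{proof}
1) The assumption gives $\sum_ih_i\le TL\mathcal L$, so Theorem~\ref{thm:main}(a) applies. 2) Use Theorem~\ref{thm:main}(b) with two arbitrary centroids and $h\le T$, and Theorem~\ref{thm:lower} with $K=2$ and $H=T$.
\end{proof}

When users differ from their centroids on a fixed fraction of rounds, the bound for EWC is of order $NT$, however large $N'$ is. With $K\le2^d$, EWP reaches $O(N\sqrt{dT})$ once $N'\ge\sqrt{dT}$, and for large $T/d$ no algorithm does so with $N'=o(\sqrt{dT})$. The second construction above hides neither $P$ nor the contexts, so for $T\ge d$ knowing them would not improve this rate. A linear term is unavoidable for fixed $N'$, and its worst-case coefficient is of order $\min\{1,d/N'\}$.

The table dimension cannot be replaced by the VC dimension. The predictor $\hat y((j,u),x)=\one\{u>x_j\}$ on $\R^b$ has VC dimension $O(\log b)$. For $b=2N'$, use the third construction with $m=1$ and $n=T$, and with the left endpoints of the intervals as the coordinates of the context. It forces regret $NT/4$.

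\section{Conclusion}
We determined the minimax regret of two-option hierarchical preference learning with linear decision boundaries, for $d\ge3$ and $2\le K\le2^{\min\{d,T\}}$. Its three terms are the costs of finding a user's cluster, of learning how the user departs from that cluster, and of meeting a user unlike any in the offline data. EWP attains all three at once without knowing the quality of the clustering.

Our analysis takes the offline parameters to be exact samples from the population, and EWP averages over exponentially many tables and strategies. It remains open whether a polynomial-time algorithm attains the same regret, and what the optimal rates are with noisy offline histories or more than two options.

\begin{thebibliography}{99}
\small
\bibitem{afr} N. Alon, P. Frankl and V. R\"odl. Geometrical realization of set systems and probabilistic communication complexity. \emph{FOCS}, 1985.
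\bibitem{ab} S. Ashkezari and S. Ben-David. Optimal multiclass online regret with arbitrary label spaces. arXiv:2610.32339, 2026.
\bibitem{bps} S. Ben-David, D. P\'al and S. Shalev-Shwartz. Agnostic online learning. \emph{COLT}, 2009.
\bibitem{chv} R. M. Castro, F. Hellstr\"om and T. van Erven. Adaptive selective sampling for online prediction with experts. \emph{NeurIPS}, 2023.
\bibitem{cl99} N. Cesa-Bianchi and G. Lugosi. On prediction of individual sequences. \emph{Annals of Statistics} 27, 1999.
\bibitem{plg} N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{cms} N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning} 66, 2007.
\bibitem{gj} P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18, 1995.
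\bibitem{grs} S. A. Goldman, R. L. Rivest and R. E. Schapire. Learning binary relations and total orders. \emph{SIAM Journal on Computing} 22, 1993.
\bibitem{hks} D. Haussler, M. Kearns and R. E. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. \emph{Machine Learning} 14, 1994.
\bibitem{hlw} D. Haussler, N. Littlestone and M. K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Information and Computation} 115, 1994.
\bibitem{littlestone} N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning} 2, 1988.
\bibitem{ls} R. Livni and S. Singla. Adversarial online classification with a preview. arXiv:2608.29503, 2026.
\bibitem{saj} N. Srebro, N. Alon and T. Jaakkola. Generalization error bounds for collaborative prediction with low-rank matrices. \emph{NIPS}, 2004.
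\bibitem{szarek} S. J. Szarek. On the best constants in the Khinchin inequality. \emph{Studia Mathematica} 58, 1976.
\bibitem{warren} H. E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the AMS} 133, 1968.
\bibitem{ws} C. Wu and W. Szpankowski. Tight stochastic sequential covers for general VC classes with unknown i.i.d.\ features. arXiv:2611.00788, 2026.
\bibitem{yhc} L. Yang, S. Hanneke and J. Carbonell. Bounds on the minimax rate for estimating a prior over a VC class from independent learning tasks. \emph{ALT}, 2015.
\bibitem{ewc} T. Zhou, J.-H. Cho, B. Rahimi Ardabili, H. Tabkhi and C. Wu. Expert with Clustering: hierarchical online preference learning framework. \emph{L4DC}, 2024. arXiv:2401.15062.
\bibitem{nah} T. Zhou, J.-H. Cho and C. Wu. The Nah Bandit: modeling user non-compliance in recommendation systems. arXiv:2408.07897, 2024.
\end{thebibliography}
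\end{document}
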